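\documentclass{amsart}

\usepackage{bm}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfa}{\bm{a}}
\newcommand{\bfg}{\bm{g}}
\newcommand{\bfp}{\bm{p}}
\newcommand{\bfq}{\bm{q}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
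\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}

\allowdisplaybreaks[4]
\begin{document}

\title[The Copula of a Sum]{When the Copula of a Sum Forces the Extreme Value
Condition on Its Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate extreme value condition consists of a condition on the copula
and a condition on the margins. We study when the first implies the second for
a random vector that is extended by the sum of its components. Suppose that
the extended vector has continuous margins, that its copula is in a max-domain
of attraction, and that the summands are jointly tail dependent. We show that,
on the standard Pareto scale and where all summands are extreme, the sum is
asymptotically a weighted power mean of some order $\gamma\in[-\infty,\infty]$.
If this mean is not a weighted maximum or minimum and the angular measure of
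the summands is not singular, then the sum and all summands with positive
weight satisfy the univariate extreme value condition with index $\gamma$. For
arbitrary angular measures we give a spectral criterion, which is sharp for
positive generators and weights. If, in addition, the angular measure has
locally a smooth positive density, then a copula in a $\delta$-neighborhood of
a generalized Pareto copula forces these margins into $\delta/2$-neighborhoods
of generalized Pareto distributions; in general $\delta/2$ cannot be improved.
The power mean representation and the sufficiency of the criterion extend to a
continuous process with identical margins and its integral.
\end{abstract}

\maketitle

\section{Introduction}

Take a random vector (rv) $(X_1,\dots,X_d)^\top$, $d\ge2$, and append the sum
$X_0:=X_1+\dots+X_d$. We assume throughout that the distribution function (df)
$F_i$ of $X_i$ is continuous, $0\le i\le d$, and we write $C$ for the copula of
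$\bfX:=(X_0,\dots,X_d)^\top$.

By the theorem of Deheuvels \cite{deheu78} and Galambos \cite{gal87}, $\bfX$ is
in a max-domain of attraction if and only if (iff) two conditions hold. The
first one involves only the copula. According to Aulbach et al.\
\cite[Corollary 2.2]{aulbf12} it can be written as
\begin{equation}\label{eqn:copula}
C(\bfu)=1-\norm{\bfu-\bfone}_D+o(\norm{\bfu-\bfone}),\qquad \bfu\uparrow\bfone,
\end{equation}
with a \emph{$D$-norm} $\norm{\bfx}_D=E(\max_{0\le i\le d}\abs{x_i}Z_i)$. Its
\emph{generator} $\bfZ=(Z_0,\dots,Z_d)^\top$ is a bounded nonnegative rv with
$E(Z_i)=1$; see Falk et al.\ \cite{fahure11}. We then say that $C$ is
\emph{attracted with generator $\bfZ$}. If the remainder in \eqref{eqn:copula}
vanishes near $\bfone$, then $C$ is a \emph{generalized Pareto copula} (GPC).
If it is $O(\norm{\bfu-\bfone}^{1+\delta})$, then $C$ lies in the
\emph{$\delta$-neighborhood} of a GPC.

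The second condition involves only the margins. Put
\[
b_i(t):=F_i^{-1}(1-e^{-t}),\quad t>0,\qquad
h_\gamma(x):=\frac{e^{\gamma x}-1}{\gamma},\quad x\in\R,
\]
with $h_0(x):=x$. The df $F_i$ satisfies the univariate extreme value condition
with index $\gamma\in\R$ iff $b_i(t+x)-b_i(t)$, divided by a suitable positive
function of $t$, converges to $h_\gamma(x)$ as $t\to\infty$; see de Haan and
Ferreira \cite[Theorem 1.1.6]{dehaf06}.

Aulbach and Falk \cite{aulfa13} proposed a test for the $\delta$-neighborhood
of a GPC and referred to univariate tests for the margins. For a general rv
this division is unavoidable, because any copula can be combined with any
margins. We show that the situation is different for $\bfX$. Its copula is
still a function of ranks only, yet it can force the margins to satisfy the
extreme value condition and determine their index. Our standing assumption is
that the summands are \emph{jointly tail dependent}, i.e.,
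\begin{equation}\label{eqn:B}
P(B)>0,\qquad\text{where } B:=\set{Z_1>0,\dots,Z_d>0}.
\end{equation}

Section \ref{sec:means} determines the possible limits. With no further
assumption on the margins, $Z_0$ is on $B$ a weighted power mean of
$Z_1,\dots,Z_d$, whose order may be infinite. Conversely, every positive
generator of this form occurs.

Section \ref{sec:margins} contains the main result. If the orders $\pm\infty$
are excluded and a spectral condition on $\bfZ$ holds, then the sum and all
summands with positive weight satisfy the extreme value condition. They have
proportional scale functions, and their common index is the order of the mean.
For positive generators and weights the spectral condition is also necessary.
It holds automatically if the angular measure of the summands is not singular,
as in the logistic and H\"usler--Reiss models.

Section \ref{sec:delta} gives the rate. If the angular measure has locally a
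smooth positive density, then the $\delta$-neighborhood hypothesis of
\cite{aulfa13}, imposed on $C$, puts these margins into
$\delta/2$-neighborhoods of generalized Pareto df (GPD). An example with two
summands shows that the factor $1/2$ is sharp. In Section \ref{sec:process} the
sum is replaced by the integral of a process in $C[0,1]$.

The literature on aggregation argues in the opposite direction. It assumes
extreme value conditions on the margins and derives the tail of the sum
\cite{alilw04,barfg06,kortalb09} or of the integral
\cite{coleta96,ferhz12,engfo19}; power means arise there as a consequence. The
closest converse we are aware of is due to Hult and Lindskog \cite{hulli02},
who obtain regular variation from tail dependence within the elliptical family.
The Cram\'er--Wold theorems in \cite{basdm02,bomli09} also use linear
combinations, but they start from the marginal tails of all of them.

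Several classical ideas enter the proofs. Theorem \ref{thm:means} is an
asymptotic counterpart of the fact that homogeneous quasi-arithmetic means are
power means \cite[Theorem 84]{hlp52}. The passage from an asymptotic relation
to an exact convolution equation is the method of Mercerian theorems
\cite[Chapter 5]{bgt87}. That complex zeros of a transform produce log-periodic
counterexamples is known from the inverse problems of Jacobsen et al.\
\cite{jamrs09}.

\section{The $D$-norm of a sum}\label{sec:means}

We say that $\bfZ$ has a \emph{representation of order $\gamma\in\R$} if there
are $\kappa>0$ and weights $w_1,\dots,w_d\ge0$ with sum one such that
\begin{equation}\label{eqn:rep}
Z_0=\kappa\Bigl(\sum_{i=1}^dw_iZ_i^\gamma\Bigr)^{1/\gamma}
\quad\text{a.s.\ on }B.
\end{equation}
For $\gamma=0$ this is read as $Z_0=\kappa\prod_iZ_i^{w_i}$. We put
$w_0:=\kappa^{-\gamma}$. A representation of order $\infty$ or $-\infty$ is an
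identity
\[
Z_0=\max_{1\le i\le d}k_iZ_i\qquad\text{or}\qquad
\frac1{Z_0}=\max_{1\le i\le d}\frac{k_i}{Z_i}\qquad\text{a.s.\ on }B,
\]
respectively, with constants $k_i\ge0$ that do not all vanish. This includes
the case $Z_0=kZ_i$ of one dominating summand. The infinite orders are
excluded, for instance, if none of the ratios $Z_0/Z_i$ has an atom on $B$.

\begin{theorem}\label{thm:means}
If $C$ is attracted with a generator $\bfZ$ satisfying \eqref{eqn:B}, then
$\bfZ$ has a representation of some order $\gamma\in[-\infty,\infty]$.
Conversely, if a generator has a representation and all its components are
a.s.\ positive, then it occurs for some $\bfX$.
\end{theorem}

\subsection{An inequality for the quantile functions}

The rv $Y_i:=-\log(1-F_i(X_i))$ are standard exponential, and $X_i=b_i(Y_i)$
a.s. Condition \eqref{eqn:copula} is equivalent to the vague convergence
\begin{equation}\label{eqn:vague}
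\Lambda_t:=e^tP(\bfY-t\bfone\in\cdot)\to_{t\to\infty}
\Lambda:=\int_\R P(r\bfone+\log\bfZ\in\cdot)\,e^{-r}\,dr
\end{equation}
on $[-\infty,\infty]^{d+1}\setminus\set{-\bm\infty}$; see
\cite[Section 6.1]{dehaf06}. Let $S\subset\R^d$ be the support of the
distribution of $(\log(Z_i/Z_0))_{1\le i\le d}$ given $B$. Part (i) of the
next lemma shows that it is well defined.

\begin{lemma}\label{lem:quantiles}
\textup{(i)} Let $C$ be attracted with a generator $\bfZ$ satisfying
\eqref{eqn:B}. Then $Z_0>0$ a.s.\ on $B$, and for every $\bfa\in S$ and
$\eta>0$
\begin{equation}\label{eqn:star}
b_0(t-\eta)\le\sum_{i=1}^db_i(t+a_i)\le b_0(t+\eta)\qquad\text{for all large }t.
\end{equation}

\textup{(ii)} Let $\bfZ$ be a generator with a.s.\ positive components, and let
$b_0,\dots,b_d$ be continuous, strictly increasing functions on $\R$ that
satisfy \eqref{eqn:star}. Put $X_i:=b_i(\xi+\log Z_i)$, $1\le i\le d$, with
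$\xi$ standard exponential and independent of $\bfZ$. Then $\bfX$ has
continuous margins, and its copula is attracted with generator $\bfZ$. For
large $t$ its quantile functions are $b_0(t+o(1)),b_1(t),\dots,b_d(t)$.
\end{lemma}

\begin{proof}
(i) We have $P(X_0>\sum_{i\ge1}b_i(t))\le de^{-t}$ for all $t$, and
$X_0\ge\sum_{i\ge1}b_i(\min_{j\ge1}Y_j)$. Hence
$Y_0\ge\min_{j\ge1}Y_j-\log d$ a.s. This inequality passes to $\Lambda$, so
$Z_0>0$ on $B$.

The point $(0,\bfa)+(\eta/2)\bfone$ belongs to the support of $\Lambda$. For
large $t$ the event
\[
\set{Y_0<t+\eta,\ Y_i>t+a_i,\ 1\le i\le d}
\]
therefore has positive probability. On it
$\sum_ib_i(t+a_i)\le X_0\le b_0(t+\eta)$ a.s. The lower bound follows in the
same way from the point $(0,\bfa)-(\eta/2)\bfone$.

(ii) Given $\bfZ$, each of $X_0,\dots,X_d$ is strictly increasing in $\xi$, so
the margins are continuous. Let $r_t$ be the infimum of those $r$ with
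$\sum_ib_i(r+\log Z_i)>b_0(t)$. By \eqref{eqn:star} we have
$r_t-t\to-\log Z_0$ a.s. As $\bfZ$ is bounded, \eqref{eqn:star} for one fixed
$\bfa$ also shows that $t-r_t$ is bounded above by a constant for large $t$.
Dominated convergence gives for $\bfx\in(-\infty,\infty]^{d+1}$
\[
e^tP\bigl(X_i>b_i(t+x_i)\text{ for some }0\le i\le d\bigr)
\to_{t\to\infty}E\Bigl(\max_{0\le i\le d}e^{-x_i}Z_i\Bigr).
\]
Moreover, $P(X_i>b_i(t))=e^{-t}$ for $i\ge1$ and large $t$. This proves (ii).
\end{proof}

\subsection{The limiting equation}

With Section \ref{sec:process} in mind we study \eqref{eqn:star} in a slightly
more general form. For a signed measure $\rho$ with compact support put
\[
\rho g(x):=\int g(x+y)\,\rho(dy),\qquad
\hat\rho(z):=\int e^{zy}\,\rho(dy),\quad z\in\C.
\]
Let $\mathcal S$ be a nonempty family of tuples $\rho=(\rho_1,\dots,\rho_d)$ of
probability measures with compact support. Suppose that the strictly increasing
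functions $b_0,\dots,b_d$ satisfy for every $\rho\in\mathcal S$ and $\eta>0$
\begin{equation}\label{eqn:rho}
b_0(t-\eta)\le\sum_{i=1}^d\rho_ib_i(t)\le b_0(t+\eta)
\end{equation}
for all large $t$. In \eqref{eqn:star}, $\rho_i$ is the point mass at $a_i$.

Let $\overline a_i(\rho)$ and $\underline a_i(\rho)$ be the largest and the
smallest point of the support of $\rho_i$. A representation of order
$\gamma\in\R$, $\infty$ or $-\infty$ now means that, for all
$\rho\in\mathcal S$,
\[
\sum_{i=1}^dw_i\int h_\gamma\,d\rho_i=h_\gamma(-\log\kappa),\qquad
\max_ik_ie^{\overline a_i(\rho)}=1\qquad\text{or}\qquad
\max_ik_ie^{-\underline a_i(\rho)}=1,
\]
respectively. For point masses this is the previous definition.

A \emph{solution} is a tuple $\bfg=(g_0,\dots,g_d)$ of locally integrable
functions on $\R$, possibly complex valued, such that for every
$\rho\in\mathcal S$
\begin{equation}\label{eqn:solution}
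g_0=\sum_{i=1}^d\rho_ig_i\qquad\text{almost everywhere}.
\end{equation}
A nondecreasing solution satisfies \eqref{eqn:rho} for all $t$ and $\eta$. A
representation of finite order yields the solution
$g_0=h_\gamma(\cdot-\log\kappa)$, $g_i=w_ih_\gamma$. Its derivatives are
$g_i'(x)=w_ie^{\gamma x}$, $0\le i\le d$.

The next lemma shows that the infinite orders are the only obstruction to
compactness.

\begin{lemma}\label{lem:compact}
If there is no representation of infinite order, then there is $L>0$ with the
following property. Let $\bfg^{(n)}$ be tuples of nondecreasing functions,
defined on intervals that increase to $\R$. Suppose that for each $t$, $\rho$
and $\eta$ they satisfy \eqref{eqn:rho} for large $n$, and that
$g_1^{(n)},\dots,g_d^{(n)}$ are uniformly bounded on $[-L,L]$. Then a
subsequence converges pointwise to a finite nondecreasing solution.
\end{lemma}

\begin{proof}
For each $\rho$, the vectors $(k_i)\in[0,\infty)^d$ with
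$\max_ik_ie^{\overline a_i(\rho)}=1$ form a compact set, and likewise for the
order $-\infty$. Hence some finite subfamily $\mathcal S_0\subset\mathcal S$
already has no representation of infinite order. Choose $L$ such that all its
measures are concentrated on $[-L+1,L-1]$.

By Helly's theorem we may assume that $g_i^{(n)}\to g_i$ pointwise, with values
in $[-\infty,\infty]$. Put $\tau_i:=\inf\set{x:g_i(x)=\infty}$, so that
$\tau_i\ge L$ for $i\ge1$. Fix $\rho\in\mathcal S_0$ and put
$\theta:=\min_{i\ge1}(\tau_i-\overline a_i(\rho))\in[1,\infty]$. For $t\ge0$
the integrands in $\sum_i\rho_ig_i^{(n)}(t)$ are uniformly bounded below. This
sum therefore stays bounded if $0\le t<\theta$ and tends to infinity if
$t>\theta$. Since $\eta$ is arbitrary, \eqref{eqn:rho} yields $\tau_0=\theta$,
i.e.,
\[
\tau_0=\min_{1\le i\le d}\bigl(\tau_i-\overline a_i(\rho)\bigr),
\qquad\rho\in\mathcal S_0.
\]
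If one of $\tau_0,\dots,\tau_d$ were finite, then $\tau_0$ would be finite, and
$k_i:=e^{\tau_0-\tau_i}$ would be a representation of order $\infty$ on
$\mathcal S_0$. Thus no $g_i$ attains the value $\infty$. The same argument,
applied to $-g_i(-x)$ and the reflected measures, excludes the value $-\infty$.

By bounded convergence $\bfg$ satisfies \eqref{eqn:rho} for all $t$, $\eta$ and
$\rho\in\mathcal S$. Hence \eqref{eqn:solution} holds at every continuity point
of $g_0$.
\end{proof}

Assume for the moment that there is no representation of infinite order. Let
$\mathcal C$ be the convex cone of the vector measures $\mu=d\bfg$, where
$\bfg$ is a nondecreasing solution, equipped with the vague topology. It is
invariant under the shifts $T_r\mu:=d\bfg(\cdot+r)$. Fix a continuous function
$\chi\ge1_{[-L,L]}$ with compact support and put
\[
N(\mu):=\sum_{i=1}^d\int\chi\,d\mu_i,\qquad
\mathcal C_1:=\set{\mu\in\mathcal C:N(\mu)=1}.
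\]
By adding constants we can always achieve $g_i(0)=0$ for $i\ge1$. Lemma
\ref{lem:compact} thus shows that $\mathcal C_1$ is compact. Applied to the
multiples $n\mu$, it also shows that $N(\mu)>0$ for $0\ne\mu\in\mathcal C$.

Denote by $d\bm b$ the vector of the measures $db_i$ on $(1,\infty)$ and put
\[
\sigma(t):=N(T_t\,d\bm b),\qquad\mu^{(t)}:=T_t\,d\bm b/\sigma(t).
\]
We apply Lemma \ref{lem:compact} to the functions
\begin{equation}\label{eqn:normalized}
g_{t,i}(x):=\frac{b_i(t+x)-b_i(t)}{\sigma(t)},\quad i\ge1,\qquad
g_{t,0}(x):=\frac{b_0(t+x)-\sum_{i\ge1}b_i(t)}{\sigma(t)}.
\end{equation}
It shows that they stay bounded on compact sets as $t\to\infty$, and that every
sequence $t_n\to\infty$ has a subsequence along which $\mu^{(t_n)}$ converges
to an element of $\mathcal C_1$. We call these elements the \emph{limit
points}.

\begin{lemma}\label{lem:exponential}
Suppose that there is no representation of infinite order. Every closed,
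convex and shift invariant subcone $\mathcal C'\ne\set0$ of $\mathcal C$
contains a measure $\bfv e^{\gamma x}dx\ne0$. For any such measure in
$\mathcal C$, the number $\gamma$ is the order of a representation whose
weights are proportional to $v_1,\dots,v_d$.
\end{lemma}

\begin{proof}
We use the standard fixed point argument for positive operators. The map
$\mu\mapsto T_r\mu/N(T_r\mu)$ is continuous on the compact convex set
$\mathcal C'\cap\mathcal C_1$, so it has a fixed point by the
Schauder--Tychonoff theorem. For $r=2^{-n}$ the sets of fixed points are
compact and decreasing. Let $\mu$ be in their intersection. By continuity
$T_r\mu=N(T_r\mu)\mu$ for all $r>0$. The factor is continuous and
multiplicative in $r$, hence equal to $e^{\gamma r}$. Then
$e^{-\gamma x}\mu(dx)$ is shift invariant, so $\mu=\bfv e^{\gamma x}dx$.

We may scale $\bfv$ such that $\sum_{i\ge1}v_i=1$. Equation
\eqref{eqn:solution} shows that $\sum_{i\ge1}v_i\int h_\gamma\,d\rho_i$ does
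not depend on $\rho$. Its value lies in the range of $h_\gamma$, and so it
defines $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:means}]
If there is no representation of infinite order, then $\mathcal C$ contains the
limit points, and Lemma \ref{lem:exponential} yields one of finite order.

For the converse we apply Lemma \ref{lem:quantiles}(ii). The following
functions satisfy \eqref{eqn:star}:
\begin{align*}
\gamma\in\R:&\quad b_0(t)=h_\gamma(t-\log\kappa),
 &&b_i(t)=w_ih_\gamma(t)-\exp(-e^t);\\
\gamma=\infty:&\quad b_0(t)=\exp(e^t),&&b_i(t)=\exp(k_ie^t);\\
\gamma=-\infty:&\quad b_0(t)=-\exp(-e^t),&&b_i(t)=-\exp(-e^t/k_i).
\end{align*}
If $k_i=0$, take $b_i(t)=t$ in the second line and $b_i(t)=-\exp(-e^{2t})$ in
the third.
\end{proof}

\section{The extreme value condition of the margins}\label{sec:margins}

For $z\in\C$ let $\mathcal P_z$ be the space of those vectors
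$\bfq=(q_1,\dots,q_d)$ of complex polynomials for which there is a solution
with $g_i'(x)=q_i(x)e^{zx}$, $1\le i\le d$. This space depends only on the
$D$-norm. It is closed under differentiation, since $\bfg'-z\bfg$ is again a
solution. In particular, for $z\ne0$ we have $\mathcal P_z=\set0$ iff the
vectors
\begin{equation}\label{eqn:rows}
\bigl(-1,\hat\rho_1(z),\dots,\hat\rho_d(z)\bigr),\qquad\rho\in\mathcal S,
\end{equation}
span $\C^{d+1}$. In terms of the generator this means that the complex powers
$Z_0^z,\dots,Z_d^z$ are linearly independent on $B$.

We call the order $\gamma\in\R$ of a representation \emph{regular} if
\begin{enumerate}
\item[(R1)] $\mathcal P_{\gamma+\im\tau}=\set0$ for all real $\tau\ne0$,
\item[(R2)] the constant elements of $\mathcal P_\gamma$ are the multiples of
$\bfw=(w_1,\dots,w_d)$,
\item[(R3)] $\mathcal P_\gamma$ has no element of degree two.
\end{enumerate}

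\begin{theorem}\label{thm:main}
\textup{(i)} Let $C$ be attracted with a generator $\bfZ$ satisfying
\eqref{eqn:B}. Suppose that the order of every representation of $\bfZ$ is
finite and regular. Then, for one of these representations and some function
$\sigma>0$,
\begin{equation}\label{eqn:evc}
\frac{b_i(t+x)-b_i(t)}{\sigma(t)}\to_{t\to\infty}w_ih_\gamma(x),
\qquad x\in\R,\ 0\le i\le d.
\end{equation}
In particular, $F_0$ and each $F_i$ with $w_i>0$ satisfy the extreme value
condition with index $\gamma$.

\textup{(ii)} Let $\bfZ$ be a generator with a.s.\ positive components. Suppose
that it has a representation of infinite order, or one with positive weights
whose order is not regular. Then there is a rv $\bfX$ whose copula is attracted
with generator $\bfZ$, and for which \eqref{eqn:evc} fails for every
representation and every $\sigma$.
\end{theorem}

\begin{rem}
If all weights in (i) are positive, then $\bfX$ itself is in a max-domain of
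attraction, so the marginal half of the Deheuvels--Galambos criterion is
redundant.

Condition \eqref{eqn:B} cannot simply be dropped. Take the df
$H_\lambda(u)=u(1+\lambda\sin\log u)$, $0<u\le1$, from \cite{aulfa13} with
$0<\abs\lambda<1/\sqrt2$. Let $X_1,X_2$ be independent with
$P(X_i>x)=H_\lambda(1/x)$, $x\ge1$. This tail is long and dominatedly varying,
hence subexponential. Therefore $C$ is attracted to the same limit as the
copula of $(\max(X_1,X_2),X_1,X_2)^\top$, whereas $F_1$ is in no max-domain of
attraction.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We show in three steps that there is only one limit point.

\emph{Step 1: Reduction to a finite dimensional space.} The set $\Gamma$ of all
orders is nonempty by Theorem \ref{thm:means}. It is bounded, because
$N(T_{\pm1}\mu)$ is bounded on $\mathcal C_1$. By (R1) we can choose $d+1$ of
the vectors \eqref{eqn:rows} whose determinant is not identically zero in $z$.
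This determinant is the transform $\hat\Delta$ of a real signed measure
$\Delta$ with compact support. Cramer's rule, applied in the convolution
algebra, gives $\Delta g_i=0$ for every solution $\bfg$. Hence $\Delta\mu=0$ on
$\mathcal C$. In particular, the entire function $\hat\Delta$ vanishes on
$\Gamma$, and $\Gamma$ is finite.

Let $n_\gamma$ be the multiplicity of the zero $\gamma$, and put
$\Pi(z):=\prod_{\gamma\in\Gamma}(z-\gamma)^{n_\gamma}$. If a signed measure
$\nu$ with compact support has $\hat\nu(\gamma)=0$, then
$\hat\nu(z)/(z-\gamma)$ is the transform of the compactly supported density
$y\mapsto\int_{(y,\infty)}e^{\gamma(x-y)}\nu(dx)$. We divide $\hat\Delta$ by
$\Pi$ in this way, and then convolve with a smooth probability density with
compact support. The result is a smooth kernel $K$ with compact support such
that
\[
\hat K(\gamma)\ne0,\quad\gamma\in\Gamma,\qquad
\Pi\Bigl(\frac d{dx}\Bigr)K\mu=0,\quad\mu\in\mathcal C.
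\]
Thus $K$ maps $\mathcal C$ continuously into the finite dimensional space
$\mathcal E=\bigoplus_{\gamma\in\Gamma}\mathcal E_\gamma$. Here
$\mathcal E_\gamma$ consists of the products of $e^{\gamma x}$ with vectors of
polynomials of degree less than $n_\gamma$.

The map $K$ commutes with shifts. The cone $\set{\mu\in\mathcal C:K\mu=0}$
contains no exponential, so it equals $\set0$ by Lemma \ref{lem:exponential}.
Fix a norm on $\mathcal E$. The compactness of $\mathcal C_1$ now yields a
constant $c$ with
\begin{equation}\label{eqn:domination}
N(\mu)\le c\norm{K\mu},\qquad\mu\in\mathcal C.
\end{equation}

\emph{Step 2: There is $\gamma\in\Gamma$ with $K\mu\in\mathcal E_\gamma$ for
all limit points $\mu$.} This is the usual attractor--repeller argument. Split
$\mathcal E=\mathcal E_-\oplus\mathcal E_+$ into the exponents below and above
a gap of $\Gamma$. For $\mu\in\mathcal C\setminus\set0$ write $K\mu=f_-+f_+$
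and put
\[
Q(\mu):=\frac{\norm{f_+}}{\norm{f_+}+\norm{f_-}}.
\]
A sufficiently large shift $T_r$ at least doubles the ratio
$\norm{f_+}/\norm{f_-}$, so $Q(T_r\mu)\ge2Q(\mu)/(1+Q(\mu))$.

Let $Q_t$ be the value of $Q$ at a point of $\mathcal C_1$ nearest to
$\mu^{(t)}$, in a metric for the vague topology. As $\mu^{(t+r)}$ is a multiple
of $T_r\mu^{(t)}$, compactness gives
\[
Q_{t+r}\ge\frac{2Q_t}{1+Q_t}-o(1),\qquad t\to\infty.
\]
If $Q_t\to0$, then $f_+=0$ for all limit points. Otherwise $Q_t>\eps$ for some
$\eps\in(0,1)$ and arbitrarily large $t$. Starting from such a $t$, the
sequence $Q_{t+nr}$ stays above $\eps$ and tends to one. Every limit point is a
normalized shift of a limit point along this progression, so $f_-=0$ for all
limit points. Applying this alternative to each gap proves the claim.

\emph{Step 3: Identification of the limit.} Let $\mu$ be a limit point. By
Step~2 and \eqref{eqn:domination},
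\[
N(T_x\mu)=O\bigl((1+\abs x)^{n_\gamma}e^{\gamma x}\bigr),\qquad x\in\R.
\]
Hence $\nu:=e^{-\gamma x}\mu$ is a tempered distribution. Fix $\tau_0\ne0$. By
(R1) there is a determinant $\hat\Delta_0$ as in Step~1 with
$\hat\Delta_0(\gamma+\im\tau_0)\ne0$. The equation $\Delta_0\mu=0$ says that
the Fourier transform of $\nu$ is annihilated by the smooth function
$\tau\mapsto\hat\Delta_0(\gamma+\im\tau)$. It therefore vanishes near $\tau_0$.

The Fourier transform of $\nu$ is thus supported at the origin, and $\nu$ has a
polynomial density. Its components $1,\dots,d$ form an element of
$\mathcal P_\gamma$. By (R3) and differentiation, its degree is at most one.
Being nonnegative it is constant, and by (R2) it is a multiple of $\bfw$. This
determines $\mu$. Consequently $\mu^{(t)}$ converges to a multiple of
$(w_0,\dots,w_d)e^{\gamma x}dx$, which is \eqref{eqn:evc} after rescaling
$\sigma$.

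(ii) For an infinite order use the rv from the proof of Theorem
\ref{thm:means}. For the quantile function of its sum, the ratio of the
increments over $[t,t+2]$ and $[t,t+1]$ tends to $\infty$ or to $1$. Under
\eqref{eqn:evc} the limit would be $1+e^\gamma$.

Now let $\gamma$ be finite and not regular, and let all $w_i$ be positive. We
choose continuous, strictly increasing functions with
$b_i'(t)=e^{\gamma t}p_i(t)$, $1\le i\le d$, for large $t$, where $\bfp$ is
defined as follows.

If (R1) fails, take a constant $0\ne\bfu\in\mathcal P_{\gamma+\im\tau}$ and put
$\bfp(t):=\bfw+\eps\operatorname{Re}(\bfu e^{\im\tau t})$.

If (R2) fails, take a real constant $\bfu\in\mathcal P_\gamma$ that is not
proportional to $\bfw$ and put $\bfp(t):=\bfw+\eps\bfu\sin\log t$.

If (R2) holds and (R3) fails, then $\mathcal P_\gamma$ has a real element
$\bfw x^2/2+\bfu x+\bfv$. It therefore contains
$\varphi\bfw+\varphi'\bfu+\varphi''\bfv$ for every polynomial $\varphi$ of
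degree at most two. Define $\bfp$ by this expression, but with
\[
\varphi(t):=\eps^{-2}+t\sin^2\sqrt t.
\]
We have $\abs{\varphi'}\le1+\sqrt\varphi$, $\varphi''=O(1)$ and
$\varphi'''\to0$. Hence all limits of $\varphi(t+\cdot)/\varphi(t)$ are
polynomials of degree at most two. Along $t=(n\pi)^2$ the limit is
$1+\eps^2x^2/4$.

Let $\eps>0$ be small. In each case the functions $p_i(t+\cdot)/p_1(t)$ are
locally bounded away from zero and infinity, and they are equicontinuous. Each
of their joint limits, multiplied by $e^{\gamma x}$, is the derivative of a
solution. Fix $\bfa^0\in S$ and put $b_0(t):=\sum_ib_i(t+a_i^0)$. Then
\[
\sum_{i=1}^db_i(t+a_i)-b_0(t)
=\sum_{i=1}^d\int_{a_i^0}^{a_i}b_i'(t+x)\,dx=o(b_0'(t)),\qquad\bfa\in S,
\]
which implies \eqref{eqn:star}. Lemma \ref{lem:quantiles}(ii) provides $\bfX$.
In the first and in the third case the normalized increments of some $b_i$ have
a limit that is not a multiple of any $h_{\gamma'}$. Then $F_i$ is in no
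max-domain of attraction. In the second case the ratio of the increments of two
of the $b_i$ does not converge.
\end{proof}

\subsection{The case of a diffuse angular measure}

We call the summands \emph{diffuse} if the distribution of
$(\log(Z_i/Z_d))_{1\le i<d}$ given $B$ is not concentrated on the zero set of a
nonzero real analytic function on $\R^{d-1}$. This is a property of the copula
of $(X_1,\dots,X_d)^\top$ alone. It holds if that distribution is not singular
with respect to Lebesgue measure. For $d=2$ it suffices that its support has an
accumulation point in $\R$.

\begin{cor}\label{cor:diffuse}
Let $C$ be attracted with a generator $\bfZ$ satisfying \eqref{eqn:B}, and let
the summands be diffuse. If $\bfZ$ has no representation of infinite order,
then it has exactly one representation, at least two of $w_1,\dots,w_d$ are
positive, and \eqref{eqn:evc} holds.
\end{cor}

\begin{proof}
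Take a representation \eqref{eqn:rep}. Two of its weights, say $w_1$ and $w_2$,
are positive, since otherwise it would also be one of infinite order. Put
\[
M(\bfy):=\log\kappa+h_\gamma^{-1}\Bigl(\sum_{i=1}^dw_ih_\gamma(y_i)\Bigr),
\qquad\bfy\in\R^d.
\]
Let $\bfg$ be a real analytic solution. The identity
\begin{equation}\label{eqn:pexider}
\sum_{i=1}^dg_i(y_i)=g_0(M(\bfy))
\end{equation}
holds a.s.\ on $B$ for $y_i=x+\log(Z_i/Z_d)$ and each $x\in\R$. As the summands
are diffuse, it holds on all of $\R^d$. Differentiating in $y_i$ gives
\[
g_i'(y_i)e^{-\gamma y_i}=\frac{w_i}{w_0}\,g_0'(M(\bfy))e^{-\gamma M(\bfy)}.
\]
By the cases $i=1,2$, the function $g_0'(M)e^{-\gamma M}$ depends only on $y_1$
and only on $y_2$, so it is constant. Hence $\bfg'$ is a multiple of
$(w_0,\dots,w_d)e^{\gamma x}$. The representation is therefore unique, its
order is regular, and Theorem \ref{thm:main} applies.
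\end{proof}

\begin{exam}[A copula in no max-domain of attraction]
Let $(U_1,U_2)^\top$ follow a Gumbel--Hougaard copula with parameter
$\vartheta>1$. Put $X_i:=-H_\lambda^{-1}(1-U_i)$ with
$0<\abs\lambda<1/\sqrt2$. The summands have an extreme value copula, and they
are diffuse. Nevertheless $C$ does not satisfy \eqref{eqn:copula}.

Suppose it did. Under a representation of infinite order, two points of the
infinite set $S$ would differ in exactly one coordinate. This contradicts
\eqref{eqn:star} for small $\eta$, because $e^tb_i'(t)$ is bounded away from
zero and infinity for $i=1,2$. So Corollary \ref{cor:diffuse} would put $F_1$
into a max-domain of attraction. But $1-F_1(-x)=H_\lambda(x)$ is of exact order
$x$ at zero without being regularly varying.
\end{exam}

\subsection{The case of two summands}

For $d=2$ only (R1) matters, and we obtain a complete answer for positive
generators.

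\begin{cor}\label{cor:two}
Let $d=2$, and let $\bfZ$ be a generator with a.s.\ positive components that
has a representation. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every $\bfX$ whose copula is attracted with generator $\bfZ$ is in a
max-domain of attraction.
\item[(b)] The order $\gamma$ of each representation is finite, and the rv
$Z_0^{\gamma+\im\tau}$, $Z_1^{\gamma+\im\tau}$, $Z_2^{\gamma+\im\tau}$ are
linearly independent for all real $\tau\ne0$.
\end{enumerate}
\end{cor}

\begin{proof}
If no order is infinite, then both weights of each representation are positive.
The constructions in the proof of Theorem \ref{thm:main}(ii) thus show that (a)
implies (b).

Assume (b). Then (R1) holds, and $S$ has at least three points. Let
$\gamma\ne0$, and consider a solution $g_i(x)=(u_ix+v_i)e^{\gamma x}$. For
$\bfa\in S$,
\[
\sum_{i=1}^2u_ie^{\gamma a_i}=u_0,\qquad
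\sum_{i=1}^2(u_ia_i+v_i)e^{\gamma a_i}=v_0.
\]
The point $\bfa$ is determined by
$p:=w_1e^{\gamma a_1}/w_0=1-w_2e^{\gamma a_2}/w_0$. The first equation gives
$(u_1,u_2)=c\bfw$ for some $c\in\C$. The second then says that
$c\,(p\log p+(1-p)\log(1-p))$ agrees with an affine function at three values of
$p$. Strict convexity yields $c=0$, and $(v_1,v_2)$ is a multiple of $\bfw$.

For $\gamma=0$ take $g_i'(x)=u_ix+v_i$ and compare coefficients in the same
way. Now $S$ lies on a line, on which $w_1a_1^2+w_2a_2^2$ is strictly convex.
In both cases $\mathcal P_\gamma$ consists of the multiples of $\bfw$. So
$\gamma$ is regular, and Theorem \ref{thm:main}(i) gives (a).
\end{proof}

\begin{exam}[Four atoms]
Let $Z_0=\kappa\sqrt{Z_1Z_2}$, and let $V:=\frac12\log(Z_1/Z_2)$ take four
values. Then $\gamma=0$ is the only order. By the Vandermonde determinant, (b)
holds iff $e^{\im\tau V}$ takes at least three values for each $\tau\ne0$. If
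the values of $V$ are $0,1,\sqrt2,\sqrt3$, up to a common shift, then the
copula forces all margins into the Gumbel domain. If they are $0,1,2,3$, it
does not.
\end{exam}

\section{$\delta$-neighborhoods}\label{sec:delta}

A GPD with index $\gamma$ has the form
$W(x)=1-\exp(-h_\gamma^{-1}((x-\beta)/\alpha))$ with $\alpha>0$. We say that a
df $F$ is in the $\delta$-neighborhood of $W$ if both have the same upper
endpoint and
\[
1-F(x)=(1-W(x))\bigl(1+O\bigl((1-W(x))^\delta\bigr)\bigr)
\]
as $x$ approaches it. Like the condition on the copula, this is a condition on
the df and not on a density. For continuous $F$ it is equivalent to
\begin{equation}\label{eqn:quantile_delta}
F^{-1}(1-e^{-t})=\beta+\alpha h_\gamma(t)+O\bigl(e^{(\gamma-\delta)t}\bigr).
\end{equation}

\begin{theorem}\label{thm:delta}
Let $C$ be in the $\delta$-neighborhood of a GPC whose generator satisfies
\eqref{eqn:B} and has no representation of infinite order. Suppose that, on
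some nonempty open set, the distribution of $(\log(Z_i/Z_d))_{1\le i<d}$ given
$B$ has a positive $C^\infty$ density. Let $\gamma$ and $w_i$ be as in
Corollary \ref{cor:diffuse}. Then $F_0$ and each $F_i$ with $w_i>0$ are in the
$\delta/2$-neighborhood of a GPD with index $\gamma$. If $C$ is a GPC, then
their upper tails coincide with those of GPD.
\end{theorem}

\begin{proof}
By inclusion--exclusion, $\Lambda_t(R)-\Lambda(R)=O(e^{-\delta t})$ uniformly
for the rectangles $R$ in any fixed bounded set. The functions in
\eqref{eqn:normalized} are monotone and locally uniformly bounded, and
\[
D_t(\bfy):=\sum_{l=1}^dg_{t,l}(y_l)-g_{t,0}(y_0)=0\qquad\Lambda_t\text{-a.e.}
\]
A smooth function with compact support is a signed mixture of indicators of
orthants. A function $\zeta$ on $\R$ with compact support and finite total
variation $\norm\zeta$ is a signed mixture of indicators of half-lines. As in
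the Koksma--Hlawka inequality, we therefore obtain for each fixed
$\psi\in C_c^\infty(\R^{d+1})$
\begin{equation}\label{eqn:weak}
\int D_t(\bfy)\psi(\bfy)\zeta_1(y_i)\zeta_2(y_j)\,\Lambda(d\bfy)
=O\bigl(e^{-\delta t}\norm{\zeta_1}\norm{\zeta_2}\bigr).
\end{equation}

Put $u_l:=w_lh_\gamma(y_l)$ for $l\ge1$ and $u_0:=-h_\gamma(y_0-\log\kappa)$.
On $\R^{d+1}$ the measure $\Lambda$ is concentrated on the hypersurface
$\sum_{l=0}^du_l=0$. At least three of $w_0,\dots,w_d$ are positive. Given
$i\in\set{0,\dots,d}$ with $w_i>0$, choose two further such indices $j$ and
$m$. As coordinates on the hypersurface we use $u_i$, $u_j$ and the $y_l$ with
$l\notin\set{i,j,m}$. Near some compact box $I\times J\times J'$ the measure
$\Lambda$ has a smooth positive density in these coordinates.

Choose $\psi$ such that it cancels this density and leaves a smooth probability
density on $J'$. Apart from its $i$-th and $j$-th term, $D_t$ depends on
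$(u_i,u_j)$ only through $u_i+u_j$. Integrating over $J'$ thus turns
\eqref{eqn:weak} into
\[
\iint\bigl(f_i(u)+f_j(v)+R_t(u+v)\bigr)\zeta_1(u)\zeta_2(v)\,du\,dv
=O\bigl(e^{-\delta t}\norm{\zeta_1}\norm{\zeta_2}\bigr)
\]
for $\zeta_1,\zeta_2$ supported in $I$ and $J$. Here $R_t$ is some bounded
function, and $f_l$ is $\pm g_{t,l}$, written as a function of $u_l$.

Let $\zeta$ be supported in $I$ with $\int\zeta(u)\,du=\int u\zeta(u)\,du=0$.
Its primitive $\Xi$ is supported in $I$ and has integral zero. Let $\varphi$ be
a smooth probability density supported in $J$. Insert the pairs
$(\zeta,\varphi)$ and $(\Xi,\varphi')$ and subtract. The terms with $R_t$
cancel, because $\zeta*\varphi=\Xi*\varphi'$. What remains is
\[
\int f_i(u)\zeta(u)\,du=O\bigl(e^{-\delta t}\norm\zeta\bigr).
\]
Now take for $\zeta$ the indicator of a subinterval of $I$ minus its projection
in $L^2(I)$ onto the affine functions. This shows that $f_i$ minus its own
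projection has integral $O(e^{-\delta t})$, uniformly over the subintervals of
$I$.

We undo the normalization. Put $H:=b_i\circ h_\gamma^{-1}$, let $I^*$ be the
interval of the $y_i$ that correspond to $I$, and put $I_t:=h_\gamma(t+I^*)$.
Since $h_\gamma(t+y)=h_\gamma(t)+e^{\gamma t}h_\gamma(y)$, there are affine
functions $\ell_t$ with
\begin{equation}\label{eqn:affine}
\int_{I'}(H-\ell_t)\,du=O\bigl(e^{(\gamma-\delta)t}\sigma(t)\bigr)
\quad\text{uniformly for intervals }I'\subset I_t.
\end{equation}
By \eqref{eqn:evc}, the slope $\alpha_t$ of $\ell_t$ is of exact order
$\sigma(t)e^{-\gamma t}$.

Let $y^*$ be the midpoint of $I^*$, and put $x_t:=h_\gamma(t+y^*)$. For
$0\le t'-t\le\abs{I^*}/4$ the intersection $I_t\cap I_{t'}$ contains $x_t$ and
$x_{t'}$, and its length is of order $e^{\gamma t}$. By \eqref{eqn:affine} we
have $\ell_{t'}-\ell_t=O(e^{-\delta t}\sigma(t))$ on this intersection. Hence
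$\alpha_{t'}/\alpha_t=1+O(e^{-\delta t})$. It follows that
$\alpha_t=\alpha+O(e^{-\delta t})$ with some $\alpha>0$, and that
$\sigma(t)=O(e^{\gamma t})$.

The numbers $\beta_t:=\ell_t(x_t)-\alpha x_t$ then satisfy
$\beta_{t'}-\beta_t=O(e^{(\gamma-\delta)t})$. Summation gives
$\beta_t=\beta+O(te^{(\gamma-\delta)t})$, where $\beta:=\lim\beta_t$ if
$\gamma<\delta$ and $\beta:=0$ otherwise.

Finally, $H$ is increasing. So $H(x_t)$ lies between the averages of $H$ over
the two intervals of length $e^{(\gamma-\delta/2)t}$ adjacent to $x_t$. By
\eqref{eqn:affine} both averages equal
$\ell_t(x_t)+O(e^{(\gamma-\delta/2)t})$. Altogether
\[
b_i(t+y^*)=\beta+\alpha h_\gamma(t+y^*)+O\bigl(e^{(\gamma-\delta/2)t}\bigr),
\]
which is \eqref{eqn:quantile_delta} with $\delta/2$. For a GPC the error in
\eqref{eqn:affine} is zero for large $t$, and $H$ is ultimately affine.
\end{proof}

\begin{exam}[The exponent $\delta/2$ is sharp]
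Let $d=2$, and fix $\gamma\in\R$ and $\delta>0$. Let $V$ be symmetric with a
smooth density of compact support. Put $Z_1:=e^V/E(e^V)$ and
$Z_2:=e^{-V}/E(e^V)$. Define $Z_0$ by \eqref{eqn:rep} with $w_1=w_2=1/2$ and
$E(Z_0)=1$, and let $M$ be as in the proof of Corollary \ref{cor:diffuse}. With
an independent standard exponential $\xi$ put $Y_i:=\xi+\log Z_i$. Then
$Y_0=M(Y_1,Y_2)$, the copula of $(Y_0,Y_1,Y_2)^\top$ is a GPC, and
$P(Y_i>y)=e^{-y}$ for large $y$. Now put
\[
A(y):=y+\frac1{2\delta}e^{-\delta y/2}\sin\bigl(e^{\delta y/2}\bigr),\qquad
X_1:=h_\gamma(A(Y_1)),\qquad X_2:=h_\gamma(Y_2).
\]
Note that $A'\ge1/2$. The sum $X_0$ is an increasing function of
$\tilde Y_0:=M(A(Y_1),Y_2)$. We claim that $C$ is in the $\delta$-neighborhood
of the above GPC, whereas $F_1$ is in no $\delta'$-neighborhood of a GPD with
$\delta'>\delta/2$.

\begin{proof}
For the first claim it suffices to show that, uniformly in
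$x_1,x_2\in(-\infty,\infty]$,
\begin{multline}\label{eqn:sharp}
P(Y_1\le x_1,Y_2\le x_2,\tilde Y_0>x)-P(Y_1\le x_1,Y_2\le x_2,Y_0>x)\\
=O\bigl(e^{-(1+\delta)x}\bigr).
\end{multline}
Indeed, the case $x_1=x_2=\infty$ shows that standardizing $\tilde Y_0$ adds an
error of the same order.

Put $\eps:=e^{-\delta x/2}$. The two events differ only where
$Y_1,Y_2=x+O(1)$. There the density $f$ of $(Y_1,Y_2)^\top$ and its derivatives
are $O(e^{-x})$. The curve $M=x$ is there a graph $y_2=m(y_1)$, with $m'$,
$1/m'$ and $m''$ bounded. For fixed $y_1$ the events differ between $m(A(y_1))$
and $m(y_1)$. Integration over $y_2$ gives
\[
-(A(y_1)-y_1)\,m'(y_1)f(y_1,m(y_1))\,1_{\set{y_1\le x_1,\,m(y_1)\le x_2}}
+O(\eps^2e^{-x}).
\]
The only exception is an interval of length $O(\eps)$ around $m^{-1}(x_2)$,
where the error is $O(\eps e^{-x})$. The factor of $A(y_1)-y_1$ has total
variation $O(e^{-x})$. The integral of $A(y)-y$ over any interval in this
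region is $O(\eps^2)$, as the substitution $s=e^{\delta y/2}$ shows.
Integration by parts yields \eqref{eqn:sharp}.

If the second claim failed, then the GPD would have index $\gamma$, and
\eqref{eqn:quantile_delta} would give
\[
(\alpha-1)h_\gamma(t)+\beta=e^{\gamma t}\bigl(A(t)-t+o(e^{-\delta t/2})\bigr).
\]
The left side is monotone, whereas the right side changes its sign infinitely
often.
\end{proof}
\end{exam}

\section{The integral of a stochastic process}\label{sec:process}

Let $(X_s)_{s\in[0,1]}$ have continuous sample paths. As in
\cite[Section 5.2]{aulfa13}, we assume that all $X_s$ have the same continuous
df $F$. Suppose that the df $F_*$ of $X_*:=\int_0^1X_s\,ds$ is continuous as
well, and put
\[
\bm V:=\Bigl(\frac1{1-F_*(X_*)},\Bigl(\frac1{1-F(X_s)}\Bigr)_{s\in[0,1]}\Bigr).
\]
Our condition on the copula is that $\bm V$ takes its values in
$\R\times C[0,1]$ and
\begin{equation}\label{eqn:functional}
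rP(\bm V/r\in\cdot)\to_{r\to\infty}
\int_0^\infty P\bigl(q(Z_*,\bfZ)\in\cdot\bigr)q^{-2}\,dq
\end{equation}
weakly outside each ball around zero. Here $Z_*$ and $\bfZ=(Z_s)_{s\in[0,1]}$
are nonnegative with unit means, and $E(\max_sZ_s)<\infty$. This is the mode of
convergence of de Haan and Lin \cite{dehal01}. It is stronger than the
functional max-domain of attraction used in \cite{aulfa13}; we need it in order
to bound the sample paths from below.

Put $B:=\set{\min_sZ_s>0}$. To each $f$ in the support of $\log(\bfZ/Z_*)$
given $B$ we attach its sojourn measure, i.e., the image of Lebesgue measure on
$[0,1]$ under $f$. Let $\mathcal S$ be the family of these measures. Regularity
is defined as in Section \ref{sec:margins}, with $d=1$ and $w_1=1$.

\begin{theorem}\label{thm:process}
Suppose that \eqref{eqn:functional} holds and $P(B)>0$. Then there are
$\kappa>0$ and $\gamma\in[-\infty,\infty]$ such that
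\begin{equation}\label{eqn:integral_mean}
Z_*=\kappa\Bigl(\int_0^1Z_s^\gamma\,ds\Bigr)^{1/\gamma}\quad\text{a.s.\ on }B.
\end{equation}
The orders $0$, $\infty$ and $-\infty$ stand for the geometric mean, the
maximum and the minimum.

If every such order is finite and regular, then $F$ and $F_*$ satisfy the
extreme value condition with a common index, which is one of these orders.
Regularity holds automatically if the support of $\log\bfZ$ given $B$, together
with its shifts by constants, is dense in $C[0,1]$.
\end{theorem}

\begin{proof}
Put $b_1(t):=F^{-1}(1-e^{-t})$ and $b_0(t):=F_*^{-1}(1-e^{-t})$, and write
$(Y_*,(Y_s)):=\log\bm V$. By Fubini's theorem $X_*=\int_0^1b_1(Y_s)\,ds$ a.s.
From \eqref{eqn:functional} we obtain
\[
P(X_*>b_1(t))\le P\Bigl(\max_sY_s>t\Bigr)=O(e^{-t}).
\]
Hence $Y_*\ge\min_sY_s-c$ for some constant $c$, and $Z_*>0$ on $B$.

Let $f$ be in the support of $\log(\bfZ/Z_*)$ given $B$, and let $\eta>0$. By
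\eqref{eqn:functional}, each of the events
\[
\set{Y_*<t+\eta,\ Y_s>t+f(s)\text{ for all }s},\qquad
\set{Y_*>t-\eta,\ Y_s<t+f(s)\text{ for all }s}
\]
has positive probability for large $t$. Therefore
\[
b_0(t-\eta)\le\int_0^1b_1(t+f(s))\,ds\le b_0(t+\eta),
\]
which is \eqref{eqn:rho} for the sojourn measure of $f$. The proofs of the
direct part of Theorem \ref{thm:means} and of Theorem \ref{thm:main}(i) use
only \eqref{eqn:rho}. They yield the first two assertions.

Under the support condition, let $\gamma$ be a finite order and let $(g_0,g_1)$
be a real analytic solution. By continuity,
\[
\int_0^1g_1(f(s))\,ds
=g_0\Bigl(\log\kappa+h_\gamma^{-1}\Bigl(\int_0^1h_\gamma(f(s))\,ds\Bigr)\Bigr)
\]
for all $f\in C[0,1]$. By dominated convergence this extends to
$f=y_11_{[0,1/2]}+y_21_{(1/2,1]}$. Hence $(g_0,g_1/2,g_1/2)$ satisfies
\eqref{eqn:pexider} on $\R^2$ with equal weights. As shown there, $g_1'$ is a
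multiple of $e^{\gamma x}$, so $\gamma$ is regular.
\end{proof}

\begin{exam}[Brown--Resnick generator]
The support condition holds for $Z_s=\exp(W_s-s/2)$, where $(W_s)$ is a
standard Brownian motion. Suppose that \eqref{eqn:functional} holds with this
generator, and that $Z_*$ is not a multiple of its maximum or of its minimum.
Then the unknown marginal df $F$ is in a max-domain of attraction, and its
index can be read off from \eqref{eqn:integral_mean}.
\end{exam}

\end{document}
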